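# OPTIMAL INVESTMENT AND CONSUMPTION WITH TRANSACTION COSTS: A SHORT PROOF BY WAY OF ONE INDIFFERENCE CURVE

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Shreve and Soner on infinite-horizon, discounted consumption and investment with one stock, one money market and proportional transaction costs. The hypotheses are theirs: the coefficients are constant, the interest rate is positive and below the mean return of the stock, the costs are not both zero, utility is $c^p/p$ with $p<1$, $p\ne0$, or $\log c$, and the value function is finite. The conclusion is that the value function is a classical solution of the Hamilton–Jacobi–Bellman equation, is $C^2$ off the ray of zero cash, and is attained by reflection in a wedge of positions with positive stock holdings.

The proof builds one indifference curve of the value function from a scalar initial value problem in which cash is the independent variable and no free boundary appears. It needs no dynamic programming, no viscosity solutions and no classification of phase portraits. The Appendix recovers the 2/3 power law for small costs when the frictionless value is finite and the Merton proportion is not 1.

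## CONTENTS

1. Introduction
2. The model and the theorem
3. An equation in one variable
4. Construction and regularity of a solution to the HJB equation
5. The reflected policy and its verification
6. Bounds on the free boundaries

Appendix. Sensitivity to small transaction costs

**1. Introduction.** Merton [12] found that an agent with power utility, trading without friction in a market with constant coefficients, should keep a fixed proportion of wealth in the stock. Magill and Constantinides [11] argued that proportional costs widen this proportion into an interval. Davis and Norman [3] proved this under restrictions on the parameters, and Shreve and Soner [13] proved it whenever the value function is finite. The purpose of this paper is to give a simpler proof of the latter theorem.

The argument of [13] starts from the value function. It takes the principle of dynamic programming as given, derives the Hamilton–Jacobi–Bellman (HJB) equation in the viscosity sense, and raises the regularity in stages. Separate arguments provide a reflected diffusion in the plane, smooth fit at the free boundaries, and the fact that some stock is always held.

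Later proofs construct a candidate and verify it. Kallsen and Muhle-Karbe [10] used shadow prices for logarithmic utility. Choi, Sîrbu and Žitković [1] covered every $p<1$ by reducing the problem to a first-order free boundary problem with an integral constraint, whose phase portrait depends on the parameter regime. Hobson, Tse and Zhu [7] found a more transparent equation, with regimes that can be read from a quadratic. The simplest treatment known to us is that of Herdegen, Hobson and Tse [6], which, like [7], takes $p\neq0$. Their independent variable is the shadow fraction of wealth $q$. A solution starts on a parabola and is followed until it first crosses the parabola again, possibly after passing through a singular point. The integral constraint then fixes the starting point.

We keep the plan of shooting and verification, and make three changes.

First, the independent variable is the cash held along an indifference curve. In the variable $q$, the differential equation has, besides its singular point, a denominator which depends on the unknown and must be controlled. In the cash variable it has the form $\xi^2w'=F(\xi,w)$ with $F$ locally Lipschitz.

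Second, $F$ contains a positive part, so one solution on the whole line describes the buying, no-transaction and selling regions together. There is no first-crossing problem and nothing to paste. Smooth fit is automatic, and the HJB equation follows from one identity, (4.5).

Third, near $\xi=0$ the function $F$ is nondecreasing in $w$. One truncation argument therefore gives existence, uniqueness, stability and a Lipschitz bound across the singular point. We never ask whether the optimal policy borrows, or whether a free boundary lies on an axis. Nor do we determine which parameters give a finite value: finiteness is used directly, in two short arguments.

Several ingredients are borrowed. Reduction to first order, and shooting to match an integral to the logarithm of the spread, come from [1] and [7]. Inside the no-transaction region our equation is that of [7] and [6] in other coordinates. The interpretation of $q$ is from [6], and one-dimensional reflection is used in [1] and [6]. Jeon, Kim and Oh [9] work on a unit level set of the value function in a problem with two stocks, regarding cash as a function of the stock holdings. The shift of initial wealth in Proposition 5.1 goes back to [3]; see [5] for a discussion of such perturbations. The papers [1], [6] and [7] also contain results which we do not reprove, notably explicit criteria for finiteness of the value.

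Section 2 states the theorem and Sections 3–5 prove it. Beyond calculus, Gronwall's inequality and basic Itô calculus, we use only Carathéodory's existence theorem and the existence of reflected diffusions on an interval. Section 6 and the Appendix are not needed for the theorem. They derive the free boundary bounds and the small-cost estimate of [13] from the same equation.

**2. The model and the theorem.** Fix constants

$$\alpha>r>0,\qquad \sigma>0,\qquad \beta>0,\qquad p<1,\qquad \lambda,\mu\in[0,1),\quad \lambda+\mu>0 .$$

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A *policy* is an adapted triple $(C,L,M)$ of nonnegative processes, where $C$ is locally integrable in time and $L,M$ are right-continuous and nondecreasing, with $L(0-)=M(0-)=0$. The holdings in the money market and the stock start from $(X(0-),Y(0-))=(x,y)$ and obey

$$
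\begin{aligned}
dX&=(rX-C)\,dt-dL+(1-\mu)\,dM,\\
dY&=\alpha Y\,dt+\sigma Y\,dW+(1-\lambda)\,dL-dM .
\end{aligned}\tag{2.1}
$$

The bid and ask prices of one dollar of stock are $\underline\kappa=1-\mu$ and $\overline\kappa=1/(1-\lambda)$. The solvency region is

$$\mathscr S=\{(x,y);\ x+\underline\kappa y>0,\ x+\overline\kappa y>0\}.$$

A policy is *admissible* if $(X,Y)$ stays in $\overline{\mathscr S}$. On $\mathscr S$ we have $x+y>0$, and we write $\theta(x,y)=y/(x+y)$.

Let $U(c)=c^p/p$ if $p\ne0$ and $U(c)=\log c$ if $p=0$, with $U(0)=U(0+)$. Set $\tilde U(z)=\sup_{c>0}\{U(c)-cz\}$ for $z>0$; the maximizer is $c=z^{1/(p-1)}$. The value function is

$$v(x,y)=\sup E\int_0^\infty e^{-\beta t}U(C(t))\,dt,\qquad (x,y)\in\overline{\mathscr S},$$

where the supremum is over admissible policies. An expectation of the form $\infty-\infty$ counts as $-\infty$, although the proof of Proposition 5.1 shows that none occurs.

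STANDING ASSUMPTION 2.1. If $0<p<1$, then $v(1,0)<\infty$.

With $\mathscr Lv=\beta v-\frac12\sigma^2y^2v_{yy}-\alpha yv_y-rxv_x$, the HJB equation is

$$\min\{\mathscr Lv-\tilde U(v_x),\ v_y-(1-\mu)v_x,\ v_x-(1-\lambda)v_y\}=0. \tag{2.2}$$

The following statement combines Theorem 9.2 of [13] with the results which complete it there: Theorems 6.9, 9.1, 10.1 and 11.6 and Corollaries 10.2 and 10.3. We read $1/\mu$ as $\infty$ when $\mu=0$.

THEOREM 2.2. *Under the assumptions above, there are numbers $0<\theta_1<\theta_2<1/\mu$ with the following properties.*

(a) *The function $v:\overline{\mathscr S}\to[-\infty,\infty)$ is concave and continuous, and equals $U(0)/\beta$ on $\partial\mathscr S$. On $\mathscr S$ it is finite and $C^1$, its gradient is locally Lipschitz, $v_x>0$, and $v_{yy}$ exists and is continuous. It is $C^2$ on $\mathscr S\setminus\{x=0\}$.*

(b) *Equation (2.2) holds at every point of $\mathscr S$. Its first term vanishes where $\theta_1\le\theta\le\theta_2$, its second exactly where $\theta\ge\theta_2$, and its third exactly where $\theta\le\theta_1$. For some constants $b_1>b_2>0$,*

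$$v=\frac1\beta\,U\Big(\frac{x+\overline\kappa y}{b_1}\Big)\ \text{ where }\theta\le\theta_1,\qquad v=\frac1\beta\,U\Big(\frac{x+\underline\kappa y}{b_2}\Big)\ \text{ where }\theta\ge\theta_2 .$$

(c) *For each $(x,y)\in\mathscr S$ there is an optimal policy of the following form. If $\theta(x,y)\notin[\theta_1,\theta_2]$, a transaction at time zero brings $\theta$ to the nearer endpoint. There are no other jumps, and for all $t\geq 0$,*

$$\theta_1\le\theta(X(t),Y(t))\le\theta_2,\qquad C(t)=v_x(X(t),Y(t))^{1/(p-1)}.$$

*The measure $dL$ is carried by $\{t;\ \theta(X(t),Y(t))=\theta_1\}$, and $dM$ by $\{t;\ \theta(X(t),Y(t))=\theta_2\}$.*

**3. An equation in one variable.** The notation of this section is motivated as follows. If we write $v=U(\phi)/\beta$, then $\phi$ is homogeneous of degree one, so it is determined by the indifference curve $\{\phi=1\}$. Let $x+\kappa y=w$ be the tangent to this curve at the point with cash holding $\xi$. Then $\kappa$ is the shadow price of the stock, $w$ is wealth at that price, and

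$$q=1-\xi/w$$

is the fraction of $w$ held in stock. We shall construct $w$ as a function of $\xi$, and recover the curve from it in Section 4.

Put $a=\sigma^2/2$, let $\theta_*=(\alpha-r)/((1-p)\sigma^2)$ be the Merton proportion, and define

$$G(q)=(\alpha-r)q-a(1-p)q^2=a(1-p)\,q\,(2\theta_*-q),$$

$$H(w)=\beta U(1)-\beta\tilde U\Big(\frac1{\beta w}\Big)-r=
\begin{cases}\dfrac\beta p\big[1-(1-p)(\beta w)^{p/(1-p)}\big]-r,&p\ne0,\\[2mm] \beta\,[1-\log(\beta w)]-r,&p=0.\end{cases}$$

For every $p$ and all $w>0$,

$$n(w):=-wH'(w)=\beta(\beta w)^{p/(1-p)}>0,$$

and $H(\infty)<0$. Moreover, $H(0+)=\infty$ if $p\le0$ and $H(0+)=\beta/p-r$ if $p>0$.

LEMMA 3.1. *For $0\le q\le1$ we have $H(0+)>G(q)-aq(1-q)$.*

PROOF. We may assume $p>0$. The right side is then convex in $q$, so it suffices to show $H(0+)>G(j)$ for $j=0,1$. Starting from $(1,0)$, hold all wealth in the money market ($j=0$) or in the stock ($j=1$), and withdraw it for consumption at the proportional rate $\gamma>0$. The expected utility is a positive constant, independent of $\gamma$, times

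$$\gamma^p\int_0^\infty \exp\{-p\,[H(0+)-G(j)+\gamma]\,t\}\,dt .$$

If $H(0+)\le G(j)$, this is at least $\gamma^{p-1}/p$. Letting $\gamma\downarrow0$ contradicts Standing Assumption 2.1. □

In particular $H(0+)>0$, so $H$ has a unique zero $\bar b$. On $\mathbb R\times(0,\bar b)$ define

$$\Delta(\xi,w)=G(q)-H(w),\qquad F(\xi,w)=\begin{cases}w^2\Delta/(aq),&\Delta>0,\\0,&\Delta\le0.\end{cases}$$

Since $H>0$ there,

$$\Delta\ge0\quad\Longrightarrow\quad 0<\frac{H(w)}{\alpha-r}\le q<2\theta_* . \tag{3.1}$$

Thus $F\ge0$. If $J\subset(0,\bar b)$ is a compact interval, the restriction of $F$ to $\mathbb R\times J$ is Lipschitz, and its support is a compact subset of $\{w>\xi\}$.

For $b\in(0,\bar b)$ we solve, from right to left,

$$\xi^2w'=F(\xi,w),\qquad w=b\ \text{ on }[b,\infty). \tag{3.2}$$

A *solution* is a locally Lipschitz function which satisfies the equation for $\xi\neq0$. If it is defined at zero, then letting $\xi\to0$ gives $F(0,w(0))=0$. Hence

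$$aq(1-q)^2w'=\Delta^+ \tag{3.3}$$

holds everywhere along a solution, provided the left side is read as zero at $\xi=0$.

LEMMA 3.2. *Let $J\subset(0,\bar b)$ be a compact interval. For each $b$ in its interior, (3.2) has a solution which continues to the left for as long as it stays above $\min J$. It satisfies $0\le w'\le K$. Any two solutions, with data $b$ and $\tilde b$, satisfy $|w-\tilde w|\le K'|b-\tilde b|$ for as long as both stay in $J$. The constants $K$ and $K'$ depend on $J$ but not on the data.*

PROOF. Near $\{0\}\times J$ we have $F=f^+$, where $f=w^2\Delta/(aq)$ is smooth. Because $f(0,w)=w^2(G(1)-H(w))/a$ and $H'<0$, we have $f_w(0,w)>0$ whenever $f(0,w)\ge0$. By compactness there is $\delta\in(0,\min J)$ such that

$$f_w\ge3\delta\quad\text{at all points of }[-\delta,\delta]\times J\text{ where }f\ge0. \tag{3.4}$$

Choose $K$ so that $K\delta^2>F$ on $\mathbb R\times J$ and $K\delta>|f_\xi|$ on $[-\delta,\delta]\times J$.

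Carathéodory's theorem ([2], Chapter 2, Section 1) says that an initial value problem whose right side is bounded, measurable in $\xi$ and continuous in $w$ has an absolutely continuous solution, which continues to the boundary of the domain. Apply it to

$$w'=\min\{F(\xi,w)/\xi^2,\ K\},\qquad w=b\ \text{ on }[b,\infty),$$

with the right side set to zero at $\xi=0$. The solution is Lipschitz, and it is $C^1$ away from zero.

We claim that the truncation is never active. The function $\psi(\xi)=F(\xi,w(\xi))-K\xi^2$ is locally Lipschitz and is negative for $|\xi|\ge\delta$. Almost everywhere on $\{\psi>0\}$ we have $w'=K$, and so

$$\psi'=f_\xi+K(f_w-2\xi)\ge f_\xi+K\delta>0 .$$

If $\psi$ were positive at one point, it would stay positive to the right of that point, which is impossible. Thus $\psi\le0$, and $w$ solves (3.2).

By (3.4), $F(\xi,\cdot)$ is nondecreasing on $J$ when $|\xi|\le\delta$. The distance between two solutions therefore cannot grow as $\xi$ decreases through $[-\delta,\delta]$. Elsewhere $F/\xi^2$ is Lipschitz with bounded support, and Gronwall's inequality applies. □

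LEMMA 3.3. *For each $b\in(0,\bar b)$, (3.2) has a unique solution $w_b$ on all of $\mathbb R$. It is nondecreasing and Lipschitz, equals a positive constant near $-\infty$, and satisfies $w_b(\xi)>\xi$ for $\xi<b$.*

PROOF. Lemma 3.2 gives a unique maximal solution $w$. The function $w-\xi$ has derivative $-1$ at each of its zeros, so $b$ is its only zero. It remains to show $\inf w>0$, for the other claims then follow from Lemma 3.2 and the compact support of $F$.

Suppose $w\downarrow0$ as $\xi\downarrow\xi_0\geq-\infty$. Points where $w'>0$ accumulate at $\xi_0$, and by (3.1) they satisfy $|\xi|\le(1+2\theta_*)w$. Hence $\xi_0=0$. For small $\xi>0$ we have $0<q<1$, and Lemma 3.1 gives $\Delta\le aq(1-q)-a\varepsilon$ with a fixed $\varepsilon>0$. Put

$$g=\frac{\xi w'}{w}=\frac{\Delta^+}{aq(1-q)} .$$

Either $g=0$, or $q(1-q)(1-g)\ge\varepsilon$ and so $g<1$. In both cases

$$\xi\,(q+\varepsilon\log w)'=-(1-q)(1-g)+\varepsilon g\le0 .$$

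Therefore $q+\varepsilon\log w$ is bounded below as $\xi\downarrow0$, a contradiction. □

The logarithm of the bid–ask ratio to which $w_b$ corresponds will be

$$\Lambda(b)=\int_{-\infty}^{\infty}\frac{w_b'(\xi)}{w_b(\xi)-\xi}\,d\xi ,$$

where the integrand is taken to be zero wherever $w_b'=0$.

LEMMA 3.4. *The function $\Lambda:(0,\bar b)\to[0,\infty)$ is continuous, and $\Lambda(b)\to\infty$ as $b\uparrow\bar b$.*

PROOF. Choose $J$ containing the range of $w_b$ in its interior. By Lemma 3.2, as $\tilde b\to b$ the solutions $w_{\tilde b}$ eventually stay in $J$ and converge uniformly to $w_b$. The integrands are uniformly bounded, vanish outside a fixed bounded interval, and by (3.2) converge for each $\xi\ne0$. This proves continuity.

Now let $b\ge\bar b/2$ and $0<u\le u_0:=\frac14\bar b\min\{1,\theta_*\}$, and put $D(u)=b-w_b(b-u)$. At $\xi=b-u$ we have $\bar b/4\le w\le\bar b$ and $0<q=(u-D)/w\le\min\{1,\theta_*\}$. In particular $G(q)\ge(\alpha-r)q/2$, and (3.3) gives

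$$\frac{4a}{\bar b}\,uD'\ \ge\ G(q)-H(w)\ \ge\ \frac{\alpha-r}{2\bar b}(u-D)-H(b)-D\max_{[\bar b/4,\bar b]}|H'| .$$

Thus $u\le k\,[(uD)'+H(b)]$ for a constant $k$ independent of $b$. Integration yields $D(u)\ge u/(2k)-H(b)$. Since $D\geq0$ and $D$ vanishes near zero, integration by parts gives

$$\Lambda(b)\ge\int_0^{u_0}\frac{D'}{u}\,du\ge\int_0^{u_0}\frac{D}{u^2}\,du\ge\int_0^{u_0}\Big(\frac u{2k}-H(b)\Big)^+\frac{du}{u^2}.$$

As $b\uparrow\bar b$ we have $H(b)\downarrow0$, and the last integral increases to $\infty$. □

**4. Construction and regularity of a solution to the HJB equation.** Suppose that $b$ satisfies

$$\Lambda(b)=\log(\overline\kappa/\underline\kappa). \tag{4.1}$$

We show at the end of Section 5 that such a $b$ exists. Write $w=w_b$, and regard $q$ and $\Delta$ as functions of $\xi$ along this solution. Since $\Lambda(b)>0$, the function $w$ is not constant. Set $b_1=b$, $b_2=w(-\infty)$ and

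$$\xi_1=\min\{\xi;\ w(\xi)=b_1\},\qquad \xi_2=\max\{\xi;\ w(\xi)=b_2\}.$$

Because $F$ vanishes near $(b,b)$, we have $\xi_2<\xi_1<b$.

LEMMA 4.1. *We have $\Delta\ge0$ on $[\xi_2,\xi_1]$.*

PROOF. Each endpoint is a limit of points where $w'>0$, so $\Delta\ge0$ at both endpoints. If the claim failed, $\Delta$ would be negative inside some subinterval and zero at its ends. On that subinterval $w$ is constant, so $q$ is affine and $\Delta=G(q)-H(w)$ is concave. This is impossible. □

Define

$$\kappa(\xi)=\overline\kappa\exp\Big(-\int_\xi^\infty\frac{w'(s)}{w(s)-s}\,ds\Big),\qquad \eta(\xi)=\frac{w(\xi)-\xi}{\kappa(\xi)} .$$

The function $\kappa$ is Lipschitz and nondecreasing, and is $C^1$ away from zero. By (4.1), it equals $\underline\kappa$ exactly on $(-\infty,\xi_2]$ and $\overline\kappa$ exactly on $[\xi_1,\infty)$. From $\eta\kappa'=w'$ we obtain

$$\eta'=-1/\kappa,$$

first for $\xi\ne0$ and then everywhere by continuity. So $\eta$ is convex and $C^1$, and its tangent at $\xi$ is the line $x+\kappa(\xi)y=w(\xi)$.

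The graph of $\eta$ lies above its tangents $x+\overline\kappa y=b_1$ and $x+\underline\kappa y=b_2$, hence in $\mathscr S$. Its two ends are half-lines in the directions of the two edges of $\mathscr S$. Its polar angle is strictly monotone, because $\xi\eta'-\eta=-w/\kappa<0$. Consequently

$$(\phi,\xi)\mapsto(x,y)=(\phi\,\xi,\ \phi\,\eta(\xi))$$

is a $C^1$ diffeomorphism of $(0,\infty)\times\mathbb R$ onto $\mathscr S$. We use it to regard $\phi$ and $\xi$, and hence $w,\kappa,q,\Delta$, as functions on $\mathscr S$. The ratio $\theta=\eta/(\xi+\eta)$ is strictly decreasing in $\xi$, vanishes at $\xi=b$, and is less than $1/\mu$. Its values $\theta_i$ at $\xi_i$ therefore satisfy $0<\theta_1<\theta_2<1/\mu$.

PROPOSITION 4.2. *Assume (4.1). The function $V=U(\phi)/\beta$ extends to $\overline{\mathscr S}$ and has all the properties claimed for $v$ in parts* (a) *and* (b) *of Theorem 2.2.*

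PROOF. Since the graph of $\eta$ lies above each tangent and touches it,

$$\phi(x,y)=\min_{\xi_2\le s\le\xi_1}\frac{x+\kappa(s)y}{w(s)} . \tag{4.2}$$

Thus $\phi$ is concave and extends continuously by zero to $\partial\mathscr S$. This gives the concavity, continuity and boundary values of $V$. The identity $\phi=(x+\kappa y)/w$ gives the two formulas in (b).

From $\eta'=-1/\kappa$ we get $dx+\kappa\,dy=w\,d\phi$. Hence

$$\phi_x=1/w,\qquad \phi_y=\kappa/w,\qquad x\phi_x=(1-q)\phi,\qquad y\phi_y=q\phi . \tag{4.3}$$

So the gradient of $\phi$ is locally Lipschitz, and is $C^1$ where $x\ne0$. There the relations $\eta\,(\kappa/w)'=(1-q)w'/w$ and $y\xi_y=y(x/\phi)_y=-q\xi$ combine with (3.3) to give

$$a\,y^2\phi_{yy}=-aq(1-q)^2w'\phi=-\Delta^+\phi . \tag{4.4}$$

On the positive $y$-axis, $\phi$ is linear in $y$ and $\Delta^+=0$, so the outer terms of (4.4) agree there as well. Since $\Delta^+$ is continuous, so is $\phi_{yy}$. This completes (a).

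For every $p$, including $p=0$, the definition of $H$ and (4.3), (4.4) yield

$$
\begin{aligned}
\beta V-\tilde U(V_x)&=\beta^{-1}\phi^p\,[H(w)+r],\\
rxV_x+\alpha yV_y+ay^2V_{yy}&=\beta^{-1}\phi^p\,[r+G(q)-\Delta^+].
\end{aligned}
$$

Subtracting, we find

$$\mathscr LV-\tilde U(V_x)=\beta^{-1}\phi^p\,(\Delta^+-\Delta). \tag{4.5}$$

This is nonnegative, and by Lemma 4.1 it vanishes for $\xi_2\le\xi\le\xi_1$. The other two terms of (2.2) are $(\kappa-\underline\kappa)V_x$ and $(1-\kappa/\overline\kappa)V_x$. They are nonnegative, and vanish exactly for $\xi\le\xi_2$ and for $\xi\ge\xi_1$, respectively. □

**5. The reflected policy and its verification.** We continue to assume (4.1). Consider a policy with $C$ locally bounded away from zero whose position stays in a compact subset of $\mathscr S$ on each bounded time interval; the bounds may depend on the path. Since $X$ has finite variation, Itô's rule applies to $V$: mollify, and use the locally uniform convergence of $V,V_x,V_y$ and $V_{yy}$. By (2.2), $V$ does not increase along a purchase or a sale, and $U(C)-CV_x\le\tilde U(V_x)\le\mathscr LV$. Therefore

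$$e^{-\beta t}V(X(t),Y(t))+\int_0^te^{-\beta s}U(C(s))\,ds\ \le\ V(X(0-),Y(0-))+N(t), \tag{5.1}$$

where $N(t)=\sigma\int_0^te^{-\beta s}YV_y\,dW$ is a local martingale. By Proposition 4.2, equality holds for a policy of the form described in Theorem 2.2(c), with $V$ in place of $v$.

PROPOSITION 5.1. *Assume (4.1). Then $v\le V$ on $\overline{\mathscr S}$.*

PROOF. Let $(C,L,M)$ be admissible for $(x,y)$, and let $\varepsilon>0$. The policy $(C+r\varepsilon,L,M)$, started from $(x+\varepsilon,y)$, has position $(X+\varepsilon,Y)$. By (4.2), $\phi\ge\varepsilon/b$ along its path. Thus (5.1) applies to it, and the left side is bounded below by a constant. Hence $N$ is a supermartingale. Taking expectations and letting $t\to\infty$, we obtain

$$E\int_0^\infty e^{-\beta s}U(C(s)+r\varepsilon)\,ds\le V(x+\varepsilon,y).$$

Now use $U(C)\le U(C+r\varepsilon)$ and let $\varepsilon\downarrow0$. □

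PROPOSITION 5.2. *Assume (4.1). For each $(x,y)\in\mathscr S$ there is an admissible policy of the form in Theorem 2.2*(c)*, with $V$ in place of $v$, whose expected utility is $V(x,y)$.*

PROOF. Outside the wedge $\theta_1\le\theta\le\theta_2$, the level curves of $V$ are straight lines in the directions of purchase and sale. An initial transaction along the level curve therefore reaches the nearer edge of the wedge. Let $(X(0),Y(0))$ be the position after this transaction, if one is needed. Then $Y(0)>0$.

Put $z_i=1/\theta_i-1$, so that $z_1>z_2>-\underline\kappa$. The function $c(z)=V_x(z,1)^{1/(p-1)}$ is Lipschitz on $[z_2,z_1]$. A stochastic differential equation with Lipschitz coefficients, reflected at the ends of a compact interval, has a strong solution from every initial point, and no nondegeneracy is required ([14], Theorem 4.1). So there are continuous adapted processes $Z,k_1,k_2$ with $Z\in[z_2,z_1]$, $Z(0)=X(0)/Y(0)$ and

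$$dZ=[(r-\alpha+\sigma^2)Z-c(Z)]\,dt-\sigma Z\,dW-dk_1+dk_2 ,$$

where $k_i$ starts at zero, is nondecreasing, and increases only when $Z=z_i$. Define

$$Y(t)=Y(0)\exp\Big((\alpha-a)t+\sigma W(t)+\frac{k_1(t)}{z_1+\overline\kappa}-\frac{k_2(t)}{z_2+\underline\kappa}\Big),$$

$$X=ZY,\qquad C=c(Z)\,Y,\qquad dL=\frac{\overline\kappa\,Y\,dk_1}{z_1+\overline\kappa},\qquad dM=\frac{Y\,dk_2}{z_2+\underline\kappa}\quad(t>0).$$

The product rule gives (2.1), and homogeneity gives $C=V_x(X,Y)^{1/(p-1)}$. The policy is admissible and has the required form, so (5.1) is an equality.

It remains to show that $N$ is a martingale and that $R(t)=e^{-\beta t}V(X(t),Y(t))$ tends to zero in $L^1$. Along the path, $q$ is bounded, $b_2\le w\le b_1$, and $C=\phi\,(\beta w)^{1/(1-p)}$.

If $p\ne0$, then $U(C)=n(w)V$ and $YV_y=pqV$. Equality in (5.1) reads

$$dR=R\,[\,p\sigma q\,dW-n(w)\,dt\,].$$

The coefficients are bounded, so $ER^2$ is locally bounded and $N$ is a martingale. Moreover $E|R(t)|\le|R(0)|e^{-n_0t}$, where $n_0=\min_{[b_2,b_1]}n>0$.

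If $p=0$, then $U(C)=\beta V+\log(\beta w)$ and $YV_y=q/\beta$. So $N$ is a martingale, and

$$dV=-\log(\beta w)\,dt+(\sigma q/\beta)\,dW .$$

Thus $E|V|$ and $E|U(C)|$ grow at most linearly in $t$.

Take expectations in (5.1) and let $t\to\infty$, using monotone convergence if $p\ne0$ and dominated convergence if $p=0$. □

PROOF OF THEOREM 2.2. Suppose (4.1) has a solution. Then Propositions 5.1 and 5.2 give $v=V$ on $\mathscr S$. On $\partial\mathscr S$, immediate liquidation attains the upper bound $V=U(0)/\beta$. The theorem follows from Propositions 4.2 and 5.2.

Suppose (4.1) has no solution. By Lemma 3.4,

$$\Lambda(b)>\log(\overline\kappa/\underline\kappa)\qquad\text{for all }b\in(0,\bar b).$$

If $p\le0$, this is false: for small $b$ we have $H(b)\ge\max G$, so $w_b$ is constant and $\Lambda(b)=0$.

If $p>0$, then each $b$ satisfies (4.1) in the market with the same $\lambda$ and the larger selling cost $\mu_b=1-\overline\kappa e^{-\Lambda(b)}\in(\mu,1)$. Neither (3.2) nor $\Lambda$ involves the costs, so Proposition 5.2 applies in that market. Since $\eta(b)=0$, it gives a policy from $(1,0)$ with expected utility $U(1/b)/\beta$. In the original market the same policy produces the same $Y$ and at least as much cash, so it is admissible. Hence $v(1,0)\ge b^{-p}/(p\beta)$ for every $b\in(0,\bar b)$, contrary to Standing Assumption 2.1. □

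**6. Bounds on the free boundaries.** The next result is Theorem 11.2 of [13], without the assumption made there for two of the bounds that the frictionless value is finite. That extension was conjectured in Remark 11.4 of [13]. See [6] and [7] for related results on the position of the wedge.

COROLLARY 6.1. *Under the assumptions of Theorem 2.2,*

$$\frac{\theta_*}{1-\mu+\mu\theta_*}\le\theta_2<\frac{2\theta_*}{1-\mu+2\mu\theta_*},$$

*with equality on the left if and only if $\theta_*=1$. If $\lambda\theta_*<1$, then also $\theta_1<(1-\lambda)\theta_*/(1-\lambda\theta_*)$.*

PROOF. Let $q_i=q(\xi_i)$. Outside $(\xi_2,\xi_1)$ we have $\Delta\le0$, and by Lemma 4.1, $\Delta(\xi_i)=0$. Thus $G\le G(q_1)=H(b_1)$ on $(-\infty,q_1]$, and $G\le G(q_2)=H(b_2)$ on $[q_2,\infty)$. Since $0<H(b_1)<H(b_2)$, it follows that

$$0<q_1<\theta_*\le q_2<2\theta_* .$$

The relation $1/\theta=1+\kappa\,(1/q-1)$ turns these into the stated inequalities.

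If $q_2=\theta_*$, then $H(b_2)=\max G$, so the constant $b_2$ solves the differential equation in (3.2). As $w$ is not constant near $\xi_2$, local uniqueness away from zero forces $\xi_2=0$, that is, $\theta_*=q_2=1$. Conversely, if $\theta_*=1$, then $\xi_2\le0$. Hence $G(q_2)=H(b_2)\ge H(w(0))\ge G(1)=\max G$, and $q_2=\theta_*$. □

## APPENDIX

**Sensitivity to small transaction costs.** The Appendix of [13] shows, for $0<p<1$ and $0<\theta_*<1$, that the loss of value has the order of the cost to the power 2/3. The leading coefficient was found by Janeček and Shreve [8]; see [4] for higher orders when $p=0$. Here we read it from (3.3).

Assume

$$A:=\frac{\beta-rp-pG(\theta_*)}{1-p}>0 .$$

This is the condition for a finite frictionless value, and it is automatic if $p\le0$. There is then $b_*\in(0,\bar b)$ with $H(b_*)=G(\theta_*)$. It satisfies $n(b_*)=A$ and $b_*^{-p}/\beta=A^{p-1}$, and Merton's value function is

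$$v_0(x,y)=\frac1\beta\,U\Big(\frac{x+y}{b_*}\Big).$$

The inequality of Lemma 3.1 now holds directly, and $\Lambda(b_*)=0$. So (4.1) is solvable for all costs, and Proposition 5.1 shows that Standing Assumption 2.1 holds.

THEOREM A.1. *Assume $A>0$ and $\theta_*\ne1$, and fix $(x,y)$ with $x+y>0$. As $\lambda+\mu\downarrow0$,*

$$v_0(x,y)-v(x,y)\ \sim\ \frac{\sigma^2}{2}\Big[\frac9{16}(1-p)\,\theta_*^4(1-\theta_*)^4\Big]^{1/3}A^{p-2}\,(x+y)^p\,(\lambda+\mu)^{2/3}.$$

PROOF. Let $b$ solve (4.1), and write $\Lambda=\Lambda(b)\sim\lambda+\mu$. A constant solves (3.2) exactly when it is at most $b_*$, so $\Lambda(\cdot)$ vanishes exactly on $(0,b_*]$. By Lemma 3.4, $b\to b_*$ from above. Put

$$\delta=G(\theta_*)-H(b)\sim A\,(b-b_*)/b_* .$$

By (3.1), $w-\xi=qw\le2\theta_*\bar b$ wherever $w'>0$. Hence $b-b_2=O(\Lambda)$, and uniformly in $\xi$,

$$\Delta=\delta-a(1-p)(q-\theta_*)^2-e,\qquad 0\le e:=H(w)-H(b)=O(\Lambda). \tag{A.1}$$

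Where $\Delta>0$ we thus have $q-\theta_*=O(\delta^{1/2})$. Since $\theta_*\notin\{0,1\}$, (3.3) gives $w'=O(\delta)$ there, while $w'=0$ elsewhere. It follows that $q'=-(1+O(\delta))/w$ on $\mathbb R$, and we may integrate with respect to $q$:

$$\Lambda=\int\frac{w'}{qw}\,d\xi\ \sim\ \frac1{a\theta_*^2(1-\theta_*)^2}\int_{\mathbb R}\Delta^+\,dq .$$

By (A.1), this shows first that $\Lambda=O(\delta^{3/2})$, hence that $e=o(\delta)$, and then that

$$\Lambda\sim\frac{4\,\delta^{3/2}}{3a\,\theta_*^2(1-\theta_*)^2\sqrt{a(1-p)}} . \tag{A.2}$$

Finally, (4.2) gives $\phi(x,y)=(x+y)/b+O(\Lambda)$, so

$$v_0-v\ \sim\ \frac1\beta\Big(\frac{x+y}{b_*}\Big)^p\,\frac{b-b_*}{b_*}\ \sim\ A^{p-2}(x+y)^p\,\delta .$$

Solving (A.2) for $\delta$ completes the proof. □
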